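# A Short Proof of the Regret Bound for Adaptive Assortment Optimization under the Multinomial Logit Model

Claude

*Autonomous unpublished manuscript*

**Abstract**

Rusmevichientong, Shen, and Shmoys gave an $O(N^2\log^2T)$ regret bound for a policy that learns a capacitated assortment under the multinomial logit model. We give a short, self-contained proof for the same policy, with an explicit constant and a range of the tuning parameter that is 36 times as wide. The static part reads the profits as the zeros of the linear pieces of one convex function. The dynamic part uses one union bound per cycle. The policy was proposed with two ways of ending its search. For the bandit ending, we prove the bound under the original hypotheses. For the committing ending, we prove it under a condition on the profit gap, and we show that it can fail otherwise.

## 1. Introduction

A retailer with limited display space and unknown demand must use the same customers to learn and to earn. Rusmevichientong, Shen, and Shmoys (2009), henceforth RSS, proposed the Adaptive Assortment (AA) policy for this problem. It estimates a short list of candidate assortments and then searches the list by sampling. Their main result, Theorem 3.4, bounds its regret by a multiple of $N^2\log^2T$. The proof runs through a combinatorial study of the list and four appendices. We show that two identities and a union bound suffice.

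### 1.1 The Model

There are $N$ products and a capacity $C$, with $2\le C\le N$. Product $i$ has a known profit $w_i\in(0,1]$ and an unknown weight $v_i>0$. An *assortment* is a set $S$ of at most $C$ products. Put
$$D(S)=1+\sum_{i\in S}v_i,\qquad \theta_i(S)=\frac{v_i}{D(S)},\qquad f(S)=\sum_{i\in S}w_i\theta_i(S),\qquad Z^*=\max_S f(S).$$
In period $t$, a policy $\psi$ offers an assortment $S_t$ to a new, independent customer. She buys $i\in S_t$ with probability $\theta_i(S_t)$, and otherwise buys nothing. The regret is
$$\operatorname{Regret}(T,\psi)=\sum_{t=1}^T\mathsf E\,[Z^*-f(S_t)].$$
Each period contributes between $0$ and $1$.

Define the lines $h_0(\lambda)=0$ and $h_i(\lambda)=v_i(w_i-\lambda)$. Lines $h_i$ and $h_j$ meet at the *crossing point* $\mathcal I(i,j)$, where
$$\mathcal I(0,j)=w_j,\qquad \mathcal I(i,j)=\frac{w_iv_i-w_jv_j}{v_i-v_j}\quad(1\le i<j\le N).$$
We keep the standing assumption of RSS.

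**Assumption 1.1 (General Position).** The weights are distinct, and so are the $\binom{N+1}2$ crossing points.

Let $\delta$ be the least among the weights, the distances between two weights, and the distances between two crossing points. The separation parameter of RSS is
$$\beta=\delta/\bar D,\qquad\text{where }\ \bar D=1+C\max_i v_i .$$
Note that $\beta<\delta$ and $\beta<1/2$.

### 1.2 Contributions and Organization

Our proof of the regret bound (Theorem 3.2) consists of Section 2.2 and Appendices A and B. It makes three simplifications.

1. RSS obtain unimodality of the profits from a structure theorem (their Theorem 2.5, resting on Lemmas A.1–A.4) and a two-case expansion of fractions. We obtain it, with the same gap, from the fact that consecutive pieces of a convex function meet.
2. RSS propagate error probabilities through the iterations of the golden ratio search. We fix a single event on which neither the estimation nor the search can lose the optimum. The golden ratio plays no role, and neither does their $O(NC)$ bound on the length of the list.
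3. One identity controls the estimated crossing points. It allows every $\alpha\le\beta^6/8$, where RSS require $\alpha<\beta^6/288$.

The original statement needs one qualification. RSS end their search either by committing to one assortment or, in their footnote 3, by running a bandit algorithm on the last four or five. They treat the two endings as interchangeable. Section 4 shows that the bound is false in general for the committing ending, so the gap condition that we attach to that ending cannot be dropped. We also take $T\ge2$, since $\log^21=0$. All references to RSS are to the manuscript of September 22, 2009.

We use two outside results. The second serves only to evaluate the bandit subroutine that the policy calls.

- **Hoeffding (1963).** An average of $n$ independent $[0,1]$-valued variables differs from its mean by $\epsilon$ or more with probability at most $2e^{-2n\epsilon^2}$.
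- **Auer et al. (2002, Theorem 1).** For arms with independent, identically distributed rewards in $[0,1]$, the expected regret of UCB1 after $V$ plays is at most $\sum_{a:\Delta_a>0}\big(8\log V/\Delta_a+(1+\pi^2/3)\Delta_a\big)$. Here $\Delta_a$ is the best mean minus the mean of arm $a$.

### 1.3 Literature Review

The closest work is RSS, whose proof is the only earlier one we know for the AA policy. The policy, the parameter $\beta$, the statement of unimodality, and the plan of recovering orderings and summing over cycles are theirs. The convex function of Section 2 comes from fractional programming (Dinkelbach, 1967; Megiddo, 1979) and also appears in RSS. Reading a ratio as the zero of a supporting line is the idea behind Dinkelbach's method. Chen et al. (2018) study unimodality without a capacity constraint.

Later papers obtain better rates with other policies. Sauré and Zeevi (2013) obtain $O(N\log T)$ regret by exploring and then exploiting, given knowledge of a separation parameter. Agrawal et al. (2019) remove the need for that knowledge by using upper confidence bounds, and Yang (2020) gives bounds in terms of the gaps of individual products. These results do not bound the regret of AA. For readers who want only some policy with the rate of RSS, Section 5 has a one-paragraph proof.

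Agrawal et al. and Chen et al. both describe RSS as relying on a gap between profits. Section 4 makes this precise by showing that $\beta$ does not supply such a gap. Its proof is a change of measure in the manner of Lai and Robbins (1985).

## 2. Static Optimization

In this section, we describe the list of candidates and determine how the profit varies along it.

### 2.1 The List of Candidates

For $\lambda$ other than a crossing point, let $A(\lambda)$ consist of the products whose values $h_i(\lambda)$ are positive and among the $C$ largest. This set maximizes $\sum_{i\in S}h_i(\lambda)$ over all assortments, and it changes only at crossing points. Let $\mathcal A=\langle A^0,\dots,A^L\rangle$ list its successive values as $\lambda$ increases. Then
$$L+1\le\tbinom{N+1}2+1\le N^2 .$$
RSS compute this list by the following sweep.

**StaticMNL**

*Inputs:* The ordering of the weights and the ordering of the crossing points.

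*Description:* Rank the products by decreasing weight, which is the ranking of their lines near $-\infty$. Visit the crossing points in increasing order. At $\mathcal I(i,j)$ with $i\ge1$, exchange $i$ and $j$ in the ranking. At $\mathcal I(0,j)$, mark $j$ as negative. Initially and after each step, record the unmarked products among the first $C$.

*Output:* The recorded sets, without repetitions.

### 2.2 Unimodality from a Convex Envelope

The following is the form of Theorem 2.6 of RSS that we need.

**Theorem 2.1 (Profits Along the List).** *There is an index $q$ with $f(A^q)=Z^*$ such that, for $1\le k\le L$,*
$$f(A^k)-f(A^{k-1})\ge\beta^2\ \text{ if }k<q,\qquad f(A^k)-f(A^{k-1})\le-\beta^2\ \text{ if }k>q+1 .$$

*Proof.* Consider the convex function
$$G(\lambda)=\max_S\Big(\sum_{i\in S}h_i(\lambda)-\lambda\Big)=\max_S\,D(S)\big(f(S)-\lambda\big).$$
The second expression shows that $G(Z^*)=0$ and that all slopes of $G$ are at most $-1$. Let $\lambda_k$ be the crossing point at which $A^{k-1}$ gives way to $A^k$, with $\lambda_0=-\infty$ and $\lambda_{L+1}=\infty$. Write $D_k=D(A^k)$. Since $A^k$ attains the maximum between $\lambda_k$ and $\lambda_{k+1}$,
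$$f(A^k)=\lambda+G(\lambda)/D_k\qquad\text{for real }\lambda\in[\lambda_k,\lambda_{k+1}].\tag{1}$$
Choose $q$ with $Z^*\in[\lambda_q,\lambda_{q+1}]$. Then (1) gives $f(A^q)=Z^*$. Applying (1) at $\lambda_k$ to both adjacent assortments gives
$$f(A^k)-f(A^{k-1})=G(\lambda_k)\Big(\frac1{D_k}-\frac1{D_{k-1}}\Big).\tag{2}$$

Only one pair of lines meets at $\lambda_k$, and only the products in that pair can enter or leave the assortment. So $|D_{k-1}-D_k|$ is a weight, or a sum or difference of two weights, and is at least $\delta$. Convexity makes the slopes $-D_k$ increase. The last factor in (2) is therefore at least $\delta/\bar D^2$.

If $k<q$, then $\lambda_k\le Z^*-\delta$, so $G(\lambda_k)\ge\delta$. If $k>q+1$, then $\lambda_k\ge Z^*+\delta$, so $G(\lambda_k)\le-\delta$. Both claims now follow from (2). ∎

The theorem gives no gap for the two steps adjacent to $q$. We write $\Delta$ for the smallest positive value of $Z^*-f(A^k)$. It exists because $A^L=\emptyset$.

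## 3. Dynamic Optimization

We now recall the policy of RSS, beginning with its search routine. Each call to the routine uses its own observations and stops when its periods run out.

**Sampling-Based Golden Ratio Search**

*Inputs:* A list of assortments and a number of periods $V$. Put $n=\max\{1,\lceil2\log V/\beta^4\rceil\}$.

*Description:* The *score* of an assortment is its average profit over $n$ offers, made when the score is first needed. Maintain an interval of indices, initially the whole list. While more than five indices remain (four would do equally well), choose two interior indices $b<c$ by the golden ratio rule. If $b$ has the higher score, delete the indices above $c$. Otherwise delete those below $b$. Then finish in one of two ways.

- *Bandit ending:* Run UCB1 afresh on the survivors.
- *Committing ending:* Offer the survivor with the highest score in all remaining periods.

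Let $\mathcal E$ be a family of assortments such that each pair of products $\{i,j\}$ lies in a designated member $S_{ij}\in\mathcal E$. RSS take $|\mathcal E|\le5(N/C)^2$. We need only $|\mathcal E|\le2N^2$.

**Adaptive Assortment (AA)**

*Parameter:* $\alpha>0$. Put $V_m=\lfloor e^{\alpha m}\rfloor$.

*Description:* Cycle $m=1,2,\dots$ has two phases.

1. *Exploration.* Offer each member of $\mathcal E$ once. For each pair of products $i<j$, let $\hat x$ and $\hat y$ be the purchase frequencies of $i$ and $j$ over the $m$ exploratory offers of $S_{ij}$ so far. Order $v_i,v_j$ as $\hat x,\hat y$ are ordered, and estimate $\mathcal I(i,j)$ by
$$\widehat{\mathcal I}(i,j)=\frac{w_i\hat x-w_j\hat y}{\hat x-\hat y}.$$
The points $\mathcal I(0,j)=w_j$ are known. Run StaticMNL on the estimated orderings, resolving ties, inconsistencies, and undefined values arbitrarily.
2. *Exploitation.* Run the search on the resulting list for $V_m$ periods.

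The next lemma is deterministic. Its proof is in Appendix A.

**Lemma 3.1 (Recovery of the List).** *If each of the $N(N-1)$ frequencies in Step 1 differs from its mean by less than $\beta^3/4$, then Step 1 produces $\mathcal A$.*

When the frequencies and scores are all accurate, Lemma 3.1 supplies the right list, and Theorem 2.1 keeps its optimum among the survivors. This gives the main result, which is proved in Appendix B.

**Theorem 3.2 (Regret of Adaptive Assortment).** *Let Assumption 1.1 hold, and let $0<\alpha\le\beta^6/8$. With the bandit ending, for every $T\ge2$,*
$$\operatorname{Regret}(T,\mathrm{AA})\le\frac1\alpha\Big(\frac{3N^2}{\beta^4}+\frac{32}\Delta\Big)(1+\log T)^2\le a_2N^2\log^2T,$$
*where $a_2=(6/\alpha)(3/\beta^4+8/\Delta)$ depends only on $C$, $\boldsymbol v$, $\boldsymbol w$, and $\alpha$. The same bound holds with the committing ending if $\Delta\ge\beta^2$.*

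The proof remains valid when $\beta$ is replaced throughout by a smaller positive number. Thus the committing ending works on every instance satisfying Assumption 1.1, once it is tuned with $\min\{\beta,\sqrt\Delta\}$ in place of $\beta$.

## 4. The Role of the Ending

By (2), two neighboring assortments are almost tied when $Z^*$ is close to the crossing point between them. The parameter $\beta$ does not control that distance. Appendix B of RSS analyzes the deletion steps, which never need to resolve such a near tie. The final choice of one survivor does need to resolve it. Appendix C proves the following consequence.

**Proposition 4.1 (Committing Can Fail).** *For every $0<\alpha\le9^{-6}/8$, there are a constant $c>0$ and an instance satisfying Assumption 1.1, with $N=C=2$ and $\beta=1/9$, on which AA with the committing ending has regret at least $c\sqrt T$ for infinitely many $T$. The same is true of any other rule that commits to one assortment on the basis of the scores.*

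## 5. Extensions

Theorem 3.2 holds for any rule that chooses the interior indices $b$ and $c$. The golden ratio rule computes only $O(\log N)$ scores. Using this count in Appendix B shows that cycle $m$ costs $O\big(N^2+(\beta^{-4}\log N+\Delta^{-1})\alpha m\big)$, which recovers the finer dependence on $N$ in Appendix D of RSS.

If the policy may be changed, the rate needs neither Assumption 1.1 nor any tuning. The argument below is the standard one for forced exploration (compare Sauré and Zeevi, 2013, and Vakili et al., 2011, Theorem 2), and we claim no novelty for it.

In cycle $m$, offer each singleton $\{i\}$ once, and let $\hat p_i$ be its purchase frequency over these $m$ offers. Then, for $\lfloor e^{\sqrt m}\rfloor$ periods, offer an assortment that is optimal for the weights $\hat p_i/(1-\hat p_i)$. If some $\hat p_i=1$, offer any assortment.

**Proposition 5.1 (The Rate Alone).** *For $T\ge2$, this policy has regret at most $N\lceil\log^2T\rceil+aN$, where $a$ depends only on $C$, $\boldsymbol v$, and $\boldsymbol w$.*

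*Proof.* The finitely many profits $f(S)$ are continuous in the means $p_i=v_i/(1+v_i)$. So there is $\epsilon>0$ such that the chosen assortment is truly optimal whenever $|\hat p_i-p_i|<\epsilon$ for all $i$. By Hoeffding's inequality, cycle $m$ costs at most $N+2Ne^{\sqrt m-2\epsilon^2m}$. The second term is summable, and $\lceil\log^2T\rceil$ cycles cover $T$ periods. ∎

## A. Proof of Lemma 3.1

Fix products $i<j$, and let $x=\theta_i(S_{ij})$ and $y=\theta_j(S_{ij})$. Then $x+y\le1$ and $|x-y|\ge\beta$. The estimate $\hat x-\hat y$ differs from $x-y$ by less than $\beta/2$. It therefore has the right sign and absolute value above $\beta/2$. In particular, the weights are ordered correctly.

Since $\mathcal I(i,j)=(w_ix-w_jy)/(x-y)$, we have
$$\big|\widehat{\mathcal I}(i,j)-\mathcal I(i,j)\big|=\frac{|w_i-w_j|\;\big|x(\hat y-y)-y(\hat x-x)\big|}{|x-y|\;|\hat x-\hat y|}<\frac{\beta^3/4}{\beta^2/2}=\frac\beta2 .$$
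The true crossing points are at least $\delta>\beta$ apart, so they too are ordered correctly. StaticMNL thus receives its true inputs. ∎

## B. Proof of Theorem 3.2

Fix a cycle $m$, and write $V=V_m$. Note that $\log V\le\alpha m$ and $n\le1+2\alpha m/\beta^4$. For each member of the true list $\mathcal A$, draw in advance the $n$ customers who will determine its score if that score is needed. Call the cycle *good* if

- every frequency in Step 1 differs from its mean by less than $\beta^3/4$, and
- the score of every $A^k$ differs from $f(A^k)$ by less than $\beta^2/2$.

By Hoeffding's inequality, a given frequency fails with probability at most $2e^{-m\beta^6/8}\le2/V$. A given score fails with probability at most $2e^{-n\beta^4/2}\le2/V$. There are at most $N^2$ of each, so the cycle is bad with probability at most $4N^2/V$. The bad event therefore contributes at most $4N^2$ to the expected regret of the $V$ exploitation periods.

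In a good cycle, the search receives $\mathcal A$, by Lemma 3.1. It could delete $q$ only in a comparison with $q<b<c$ or $b<c<q$. In either case, Theorem 2.1 shows that the compared index nearer to $q$ has the larger profit, by at least $\beta^2$. That index has the higher score, so $q$ is kept. Hence $A^q$ survives.

The ending of a good cycle is now easy to bound. UCB1 sees fresh customers and at most five arms, one of which is optimal. Its expected regret is at most $32\log V/\Delta+18$. The committing ending selects an assortment whose score is at least that of $A^q$, so its profit exceeds $Z^*-\beta^2$. If $\Delta\ge\beta^2$, this assortment is optimal and incurs no regret.

Exploration takes at most $2N^2$ periods, and computing scores takes at most $N^2n$. The expected regret of cycle $m$ is thus at most
$$2N^2+4N^2+N^2n+\frac{32\alpha m}\Delta+18\;\le\;12N^2+\Big(\frac{2N^2}{\beta^4}+\frac{32}\Delta\Big)\alpha m .$$

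Let $M=\lceil(\log T)/\alpha\rceil$. Then $V_M\ge T$, so the first $M$ cycles cover the first $T$ periods. Also $\alpha M\le1+\log T$ and $12<\beta^{-4}$. There are therefore at most $(1+\log T)/\alpha$ cycles to count, each costing at most $(3N^2/\beta^4+32/\Delta)(1+\log T)$. This proves the first inequality. The second follows from $N\ge2$ and from $(1+\log T)^2\le6\log^2T$ for $T\ge2$. ∎

## C. Proof of Proposition 4.1

Choose $0<\epsilon\le1/10$ so small that $\rho=(1+\epsilon)/(1-\epsilon)$ satisfies $9\log\rho\le\alpha/2$. Take $\mathcal E=\{\{1,2\}\}$ and the two instances
$$\boldsymbol w=(1,\,1/2),\qquad \boldsymbol v^\pm=(1\pm\epsilon,\ 7/4).$$
In both, the crossing points are $1$, $1/2$, and a negative number. So $\delta=1/2$ and $\beta=1/9$ in both, and the policy is the same.

The profit $f(\{1,2\})$ lies strictly between $1/2$ and $f(\{1\})=v_1/(1+v_1)$. The profit $f(\{2\})=7/22$ is below both. Hence the unique optimum is $\{1\}$ under $\boldsymbol v^+$ and $\{1,2\}$ under $\boldsymbol v^-$. Let $\gamma>0$ be the least one-period regret of a suboptimal assortment in either instance.

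In cycle $m$, we have $n\le2m$, and there are only four assortments. For large $m$, the policy therefore commits for at least $V_m-8m$ periods. Its choice depends on at most $9m$ observations: $m$ from exploration and $8m$ from scores. The probability of any outcome of any offer changes by a factor of at most $\rho$ between the instances.

Let $F$ be the event that the policy commits to $\{1\}$ in cycle $m$. Summing over the sequences of observations that lead to $F$ gives $\Pr_-(F)\ge\rho^{-9m}\Pr_+(F)$, and so
$$\Pr\nolimits_+(F^c)+\Pr\nolimits_-(F)\ge\rho^{-9m}\ge e^{-\alpha m/2}.$$
By the end of cycle $m$, the regrets on the two instances thus sum to at least $\gamma(V_m-8m)e^{-\alpha m/2}$, which has order $e^{\alpha m/2}$. That cycle ends at time $T_m=O(e^{\alpha m})$. One of the two instances therefore has regret at least $c\sqrt{T_m}$ for infinitely many $m$. ∎
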